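# Embedding graph distances to recover communities down to the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isomap embeds a graph by applying classical multidimensional scaling to its shortest-path distances. We determine when this embedding reveals the communities of a sparse stochastic block model with two equal blocks, mean degree $d$ and signal parameter $\lambda>0$. Throughout the Kesten–Stigum regime $\lambda^2>d$, there is a sharp threshold in the embedding dimension at $(2/\pi^2)\log(d/\lambda)\log n$. Below it, every linear function of the coordinates is asymptotically uncorrelated with the communities. Above it, a correlated linear function exists and can be found without labels. The main step is to approximate the entire distance matrix by an explicit kernel, with error $n^{1/2+o(1)}$ in operator norm.

## 1 Introduction

Community detection asks for a partition of the vertices of a graph into groups that are better connected internally than to each other. Its standard test case is the sparse stochastic block model. Fix constants $0<\lambda<d$ and hidden labels $\sigma\in\{\pm1\}^n$ with $\sum_u\sigma_u=0$. The graph $G$, with adjacency matrix $A$, contains each edge $uv$ independently with probability
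$$p_{uv}=(d+\lambda\sigma_u\sigma_v)/n .$$
An estimate $\hat\sigma\in\{\pm1\}^n$ achieves *weak recovery* if $|\langle\hat\sigma,\sigma\rangle|\ge cn$ with probability tending to one (w.h.p.), for a constant $c>0$.

Decelle et al. [9] predicted that weak recovery is possible exactly above the Kesten–Stigum threshold $\lambda^2=d$. For the model with independent labels, Mossel, Neeman and Sly [14] proved impossibility. Algorithms reaching the threshold were given in [13, 15, 6].

A much older way to cluster a graph is to apply classical multidimensional scaling (MDS) to its shortest-path distances, as in Isomap [18]. Bhattacharyya and Bickel [4] proposed this for sparse block models, with a fixed number of eigenvectors. To our knowledge, it has remained open whether this embedding reaches the threshold, and in what dimension.

The closest results are due to Abbe et al. [1] and Stephan and Massoulié [17]. They reach the threshold using the indicator of distance at most, or exactly, $c\log_d n$ for a small constant $c$. These matrices record only a vanishing fraction of the distances. Almost all finite distances are $(1+o(1))\log_d n$, whatever the labels [5]. At that range the neighborhoods are far from trees, and the labels affect a distance only through a polynomially small bias.

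We settle the question for this model. Section 2 attaches a two-dimensional growth vector to each vertex. Section 3 shows that these vectors determine the distance matrix up to operator norm $n^{1/2+o(1)}$. Section 4 locates the eigenvalues of MDS, and Section 5 derives the recovery results. Section 6 lists open questions, and the proofs are in the appendices.

Throughout, we assume $\lambda^2>d$ and write
$$\theta=\frac{\log\lambda}{\log d}\in(\tfrac12,1),\qquad \ell=\lceil\log_d n\rceil .$$
The constants $c,C>0$ depend only on $d$ and $\lambda$.

## 2 From the graph to distances: growth vectors

Let $D(u,v)$ be the graph distance. Let $B_j(u)$ and $S_j(u)$ be the ball and sphere of radius $j$ about $u$. Put $\chi_u=(1,\sigma_u)^T$ and $\Lambda=\mathrm{diag}(d,\lambda)$, and define
$$\mathbf s_j(u)=\sum_{x\in S_j(u)}\chi_x,\qquad \xi_j(u)=\sum_{x\in S_j(u)}\ \sum_{y\notin B_j(u)}(A_{xy}-p_{xy})\chi_y .$$
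While the ball is small, $\mathbf s_{j+1}\approx\Lambda\mathbf s_j+\xi_j$.

Some vertices lie at the ends of long paths, so their balls start growing late. We therefore set $\kappa=\lceil\log^6n\rceil$ and let $t_u$ be the first $j$ with $|B_j(u)|\ge\kappa$. Either $t_u\le\kappa$ or $t_u=\infty$. We call $B_{t_u}(u)$ the *initial ball* of $u$; it is the whole component when $t_u=\infty$. The *growth vector* of $u$ is
$$f_u=(W_u,Z_u)^T=\Lambda^{-t_u}\mathbf s_{t_u}(u)+\sum_{t_u\le j<t_u+\ell}\Lambda^{-j-1}\xi_j(u),$$
with $f_u=0$ if $t_u=\infty$. Informally, the sphere of radius $j$ has about $d^jW_u$ vertices, and their labels sum to about $\lambda^jZ_u$. Growth vectors are used only in the analysis.

## 3 Characterization of the distance matrix

Let $\Lambda_0=\Lambda(\Lambda-I)^{-1}=\mathrm{diag}(c_1,c_2)$. For an integer $k$, define
$$M^{(k)}_{uv}=\mathbf 1\{D(u,v)>k\},\qquad \mu^{(k)}_{uv}=\frac{f_u^T\Lambda_0\Lambda^kf_v}{n},\qquad K^{(k)}_{uv}=\min\{2,e^{-\mu^{(k)}_{uv}}\},$$
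and $R^{(k)}=M^{(k)}-K^{(k)}$. The cap at 2 matters only on very unlikely graphs.

**Theorem 1.** *Uniformly in $k\ge0$,*
$$\mathbb E\|R^{(k)}\|^2\le n^{o(1)}\min\{d^k,n\}.$$

For a single pair of vertices, limit laws of this exponential form are known [10]. Theorem 1 controls all pairs jointly in operator norm, at every radius. The proof (Appendices A–C) has three steps.

1. Bound the effect of a random new edge on $R^{(k)}$ in terms of the unknown norms $\|R^{(j)}\|$.
2. Deduce that a smoothed top singular vector barely changes when a vertex is deleted.
3. Treat each column as independent of that vector, which gives a recursion in $k$.

The last two steps adapt the principle that stable selection rules generalize [8, 3]. The variance proxy is that of the matrix Efron–Stein inequality [16].

## 4 From distances to coordinates

Let $\mathcal C$ be the largest component, and let $J$ be the projection orthogonal to the constant vector in $\mathbb R^{\mathcal C}$. Classical MDS forms
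$$H=-\tfrac12JD^{\circ2}J,\qquad D^{\circ2}=(D(u,v)^2)_{u,v\in\mathcal C}.$$
Write its eigenvalues as $\vartheta_1\ge\vartheta_2\ge\cdots$. The $r$-dimensional embedding consists of the eigenvectors with $i\le r$ and $\vartheta_i>0$, each scaled by $\sqrt{\vartheta_i}$. Let $\Pi_r$ project onto their span, and set
$$r_*=\frac{2}{\pi^2}\log(d/\lambda)\,\log n .$$

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that, w.h.p.,*
$$\vartheta_{\lceil(1-\epsilon)r_*\rceil}\ge n^{\theta+\delta},\qquad \vartheta_{\lfloor(1+\epsilon)r_*\rfloor}\le n^{\theta-\delta}.$$

The proof is in Appendix D. We split the squared distances into a low-rank part and noise and apply Weyl's inequality, as Jiang, Tan and Vavasis [12] do for path distances on point clouds. Their noise is small entrywise. Ours is not, which is why Theorem 1 is needed.

The large eigenvalues arise because distances are integers. Rounding adds a periodic function of $\log_dW_u+\log_dW_v$ to the kernel. Its Fourier modes yield eigenvalues of order roughly $ne^{-\pi^2m/\log d}$, for $m=1,2,\ldots$, that are unrelated to the labels. The labels appear at order $n^{\theta+o(1)}$, which exceeds the noise level $n^{1/2+o(1)}$ precisely because $\lambda^2>d$.

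## 5 Recovery of communities

In the next theorem, $\sigma$ is restricted to $\mathcal C$.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that, w.h.p.:*

*(a) if $r\le(1-\epsilon)r_*$, then $\|\Pi_r\sigma\|^2\le n^{1-\delta}$;*

*(b) if $r\ge(1+\epsilon)r_*$, then $\|\Pi_r\sigma\|^2\ge cn$.*

In particular, any fixed number of coordinates is asymptotically uncorrelated with the communities, even far above the Kesten–Stigum threshold. In case (b), the informative direction can be found as follows.

1. Hold out each edge independently with probability $n^{-2/3}$. Let $\tilde A$ be the adjacency matrix of the held-out edges.
2. Embed the remaining graph in dimension $r$. Let $U$ contain the unit eigenvectors used, extended by zero outside the largest component.
3. Let $x=Uz$, where $z$ is a top unit eigenvector of $U^T\tilde AU$.
4. Draw independent signs $\hat\sigma_u$ whose means are $\sqrt n\,x_u/C$, clipped to $[-1,1]$, for a large constant $C$.

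**Theorem 4.** *If $(1+\epsilon)r_*\le r\le n^{1/7}$ for a fixed $\epsilon>0$, this procedure achieves weak recovery.*

Both theorems are proved in Appendix E.

## 6 Conclusion and future direction

MDS of the unmodified shortest-path distances retains the communities throughout the Kesten–Stigum regime. They appear after about $r_*$ coordinates produced by rounding.

We treated two equal assortative blocks. More blocks, unequal degrees and $\lambda<0$ remain to be studied. It would also be interesting to know whether continuous random edge lengths remove the rounding modes, so that a bounded dimension suffices.

## A Properties of the growth vectors

### A.1 Conventions

A quantity is *negligible* if it is $n^{-\omega(1)}$, and we omit such terms. An event is *overwhelming* if its complement has negligible probability. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ overwhelmingly for every fixed $\epsilon>0$, uniformly in all indices. For polynomially bounded variables, such bounds pass to moments.

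Let $G^{-v}$ be $G$ with the edges at $v$ removed. Removing a prescribed set of pairs at one vertex gives a law with bounded density relative to that of $G$. Adding one edge gives density $O(n)$. Overwhelming events therefore transfer to these graphs.

Write $\Delta_eF=F(G+e)-F(G)$. The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_ep_e\mathbb E\|\Delta_eF\|^2$ for vector-valued $F$. Its moment version [7, Theorem 2] states that $\|F-\mathbb EF\|_{L^m}\le C\sqrt m\,\|\sqrt V\|_{L^m}$ for real $F$ and $m\ge2$. Here $V$ sums the conditional mean squared changes under resampling each pair. Since $G$ has $O_\prec(n)$ edges, for polynomially bounded $F$ and deterministic $b\ge n^{-C}$,
$$\max_e|\Delta_eF|\prec b\quad\Longrightarrow\quad F-\mathbb EF\prec b\sqrt n.\tag{1}$$

Put $N(j)=\min\{n,d^{\max(j,0)}\}$, with $N(-\infty)=1$. We use repeatedly that
$$\|\Lambda^j\|\le d^{j/2}\quad(j\le0),\qquad N(i)N(j)\le dn\quad(i+j\le\ell).\tag{2}$$
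The first inequality uses $\lambda^2>d$. An upper bound on a distance is always understood to require that the distance be finite.

### A.2 Growth of balls

For $t_u<\infty$, let $g_u=\Lambda^{t_u}f_u$.

**Lemma 5.** *The following hold overwhelmingly.*

1. *Degrees are at most $\log^2n$. A ball with between $\log^2n$ and $\kappa$ vertices grows by a factor at least $(1+d)/2$ in the next step.*
2. *$|B_j(u)|\prec N(j-t_u)$ and $\xi_j(u)\prec N(j-t_u)^{1/2}$.*
3. *If $t_u<\infty$, then $c\kappa\le g_{u,1}\le\kappa^2$ and $|g_{u,2}|\le2g_{u,1}$.*
4. *If $t_u,t_v<\infty$, then $D(u,v)\le t_u+t_v+\ell$.*
5. *For each $x$ and $j$, $\#\{u:D(u,x)\le t_u+j\}\prec N(j)$.*

*Proof.* Explore vertices in breadth-first order. For $\log^2n\le m\le\kappa$, the first $m$ explored vertices reveal $(d-o(1))m$ new vertices on average. Chernoff bounds give part 1, and hence $c\kappa\le|S_{t_u}|\le\kappa\log^2n$.

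Bernstein's inequality bounds both $\xi_j$ and the deviation of $|S_{j+1}|$ from its conditional mean by $C(\sqrt{|S_j|}\log n+\log^2n)$. That mean is at most $d|S_j|$, and equals $d|S_j|(1-O(|B_j|/n))$. Summing the relative errors gives $|S_{t_u+j}|\le2d^j|S_{t_u}|$ for all $j\ge0$. It also gives $|S_{t_u+j}|\ge d^j|S_{t_u}|/2$ when $d^j\le n^{2/3}$. Part 2 follows. Since $\lambda>\sqrt d$, we also get $g_u-\mathbf s_{t_u}=o(|S_{t_u}|)$, which proves part 3.

For part 4, grow the two balls a total of $\ell-1$ steps beyond their initial radii, split evenly. If they have not met, their spheres span at least $c\kappa^2n$ unexamined pairs. One of these is an edge overwhelmingly.

For part 5, let $n_j$ count the vertices $u\in S_j(x)$ with $|B_j(u)|<\kappa$. For such a $u$, take $y$ at distance $\lceil j/2\rceil$ from $x$ on a geodesic to $u$. Then $u\in B_{\lceil j/2\rceil}(y)\subseteq B_j(u)$, so $n_j\le\kappa n_{\lceil j/2\rceil}$. Also $n_j=0$ for $j\ge\kappa$. Thus $\#\{u:D(u,x)<t_u\}\le\kappa^{O(\log\kappa)}\prec1$. Sum this bound over all centers within distance $\max(j,0)+1$ of $x$. ∎

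Write $\iota=k-t_u-t_v$. For finite $\iota$, we have $\mu^{(k)}_{uv}=g_u^T\Lambda_0\Lambda^\iota g_v/n$, which is at least $c\kappa^2d^\iota/n$ when $\iota\ge C$. Consequently, overwhelmingly,
$$\begin{gathered}K^{(k)}_{uv}\le1+n^{-1/2},\qquad 1-K^{(k)}_{uv}\prec N(\iota)/n,\\ 1-K^{(k)}_{uv}\prec d^{\iota/2}/n\quad(\iota\le0),\qquad M^{(k)}_{uv},K^{(k)}_{uv}\text{ are negligible}\quad(\iota\ge\ell).\end{gathered}\tag{3}$$
It suffices to consider $k\le\bar k:=2\kappa+2\ell$. Splitting any expression according to radii or values of $t_u$ thus costs only a polylogarithmic factor.

For a pair $e$, set $\alpha_{ue}=\min\{1,d^{t_u-D(u,e)}\}$, with $\alpha_{ue}=0$ if $D(u,e)=\infty$. Let $U_e$ be the set of vertices whose initial balls meet $e$.

**Lemma 6.** *We have $\sum_u\alpha_{ue}\prec1$ and $\sum_ep_e\alpha_{ue}\prec1$. If $u\notin U_e$, adding $e$ preserves $t_u$. If also $t_u<\infty$, then $\Lambda^{t_u+\ell}\Delta_ef_u\prec n\alpha_{ue}$.*

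*Proof.* The two sums follow from parts 5 and 2 of Lemma 5. Let $i=D(u,e)>t_u$. Adding $e$ does not change $\xi_j(u)$ for $j<i$. For $j\ge i$, it changes $\min\{D(u,x),j+1\}$ for $O_\prec(d^{j-i})$ vertices $x$. Each affects $\xi_j(u)$ by $O_\prec(1)$. Multiply by $d^{t_u+\ell-j-1}$ and sum over $j<t_u+\ell$. ∎

In particular, $|U_e|\prec1$ and $\sum_ep_e\mathbf 1\{u\in U_e\}\prec1$.

### A.3 Comparison with a branching process

Consider a tree with a uniform root label $\sigma_o$. A vertex of label $s$ has $\mathrm{Poisson}((d+\lambda ss')/2)$ children of label $s'$. Let $f=(W,Z)^T=\lim_j\Lambda^{-j}\mathbf s_j$.

The increments of this martingale are compensated Poisson vectors with conditional variances $O(\lambda^{-2j}|S_j|)$. Since $\sup_jd^{-j}|S_j|$ has an exponential moment, so does $|f|$.

The unlabeled tree is a $\mathrm{Poisson}(d)$ Galton–Watson tree independent of $\sigma_o$. Its extinction probability $q$ satisfies $dq<1$. On survival $W>0$ almost surely, and $W$ has a continuous, strictly positive density on $(0,\infty)$ [2, Chapters I–II].

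**Lemma 7.** *The exploration from $u$ can be coupled with this tree, with root label $\sigma_u$, so that the explorations up to time $t_u$ agree except with probability $O_\prec(1/n)$, and*
$$\mathbb E\big[|\Lambda^{t_u+\ell}(f_u-f)|^2;\ \text{agreement},\ t_u<\infty\big]\prec n .$$

*Proof.* One can couple $\mathrm{Bin}(m,p)$ and $\mathrm{Poisson}(\nu)$ so that their difference has absolute mean at most $|mp-\nu|+O(mp^2)$, and variance of the same order. This gives the initial agreement.

Continue the coupling for the numbers of edges leaving each sphere, separately for each pair of labels. Condition on agreement with $t_u=t$. Let $\delta_j$ be the expected $\ell_1$ distance between the label counts of the two spheres. Then $\delta_t=0$ and
$$\delta_{j+1}\le d\delta_j+O_\prec(d^{2(j-t)}/n).$$
So the two versions of $\xi_j$ differ by $O_\prec(d^{j-t}/\sqrt n)$ in $L^2$. Multiply by $d^{t+\ell-j-1}$ and sum over $j<t+\ell$. By (2), the remaining increments of the tree contribute $O_\prec(\sqrt n)$. ∎

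By (1) and Lemmas 6 and 7, for fixed $\eta>0$, overwhelmingly in each community:
$$\text{a fraction }q+o(1)\text{ has }t_u=\infty,\quad\text{and a fraction }1-q+o(1)\text{ has }t_u\le\eta\ell/2.\tag{4}$$
Hence $\mathcal C=\{u:t_u<\infty\}$ overwhelmingly, by Lemma 5.

**Lemma 8.** *Fix $\eta>0$. If $0\le k-t\le(1-\eta)\ell$, then*
$$\mathbb E\Big[\Big|\sum_wR^{(k)}_{uw}\chi_w\Big|^2;\ t_u=t\Big]\prec N(k-t).$$

*Proof.* Define $\Phi(\zeta)=\mathbb E[(1-e^{-\zeta\cdot f})\chi_o]=\zeta+O(|\zeta|^2)$, and put $\varphi_j=n\Phi(\Lambda_0\Lambda^jf_u/n)$. We compare the row sums of both $1-K^{(k)}$ and $1-M^{(k)}$ with $\varphi_k$.

*The kernel.* Fix $|g|\le3\kappa^2$ and let $\zeta=\Lambda_0\Lambda^{k-t}g/n$. By Lemma 6 and (2), one edge changes $\sum_w(1-\min\{2,e^{-\zeta\cdot f_w}\})\chi_w$ by $O_\prec(\sqrt{N(k-t)/n})$. By Lemma 7 and (2), the mean of this sum is $n\Phi(\zeta)+O_\prec(\sqrt{N(k-t)})$. Apply (1) on a polynomially fine net of $g$, and then take $g=g_u$. This gives
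$$\sum_w(1-K^{(k)}_{uw})\chi_w=\varphi_k+O_\prec\big(\sqrt{N(k-t)}\big).$$

*The ball.* Let $\mathbf b_j=\sum_{x\in B_j(u)}\chi_x$. With $\chi^s=(1,s)^T$, put
$$F(\mathbf b,\mathbf s)=\frac n2\sum_{s=\pm1}\chi^s\Big(1-\frac{\chi^s\cdot\mathbf b}n\Big)\big(1-e^{-\chi^s\cdot\Lambda\mathbf s/n}\big).$$
Then $\mathbf s_{j+1}=F(\mathbf b_j,\mathbf s_j)+\xi_j+\mathsf r_j$, where $\mathsf r_j$ has conditional mean square $O(|S_j|^2/n)$. Indeed, up to $O(|S_j|/n)$, the remainder is minus the centered sum of the independent variables $(n_y-1)_+\chi_y$. Here $n_y$ counts the neighbors of $y\notin B_j$ in $S_j$.

The branching property gives $1-\chi^s\cdot\Phi(\Lambda\zeta)=e^{-\chi^s\cdot\Lambda\Phi(\zeta)}$. Thus $\psi_j=\varphi_j-\varphi_{j-1}$ satisfies $\psi_{j+1}=F(\varphi_j,\psi_j)$ exactly. Between the true and approximate states, $F(\mathbf b,\mathbf s)-\Lambda\mathbf s$ has Lipschitz constant $O_\prec(d^{j-t}/n)$.

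Let $z_j=\sum_{j\le i<t+\ell}\Lambda^{j-i-1}\xi_i\prec d^{(j-t)/2}$, and let $y_j=\mathbf s_j-\psi_j+z_j$. Since $\Lambda_0(I-\Lambda^{-1})=I$, we have $y_t\prec1/n$. Moreover,
$$\mathbf b_j-\varphi_j\prec d^{(j-t)/2}+\sum_{i=t}^j|y_i|,$$
$$y_{j+1}=\Lambda y_j+\mathsf r_j+O_\prec\Big(\frac{d^{j-t}}n\Big[d^{(j-t)/2}+\sum_{i=t}^j|y_i|\Big]\Big).$$
Take $L^2$ norms on the intersection of $\{t_u=t\}$ with the overwhelming events above. The numbers $Y_j=\max_{t\le i\le j}d^{t-i}\|y_i\|_{L^2}$ satisfy $Y_{j+1}\le(1+n^{-\eta/2})Y_j+O_\prec(n^{-1/2})$. Hence $Y_k\prec n^{-1/2}$, and $\|\mathbf b_k-\varphi_k\|_{L^2}\prec\sqrt{N(k-t)}$. ∎

## B The effect of one edge

Primes refer to $G+e$, where $e$ is a non-edge. Given a vertex $v$, write $e=\{\bar w,w\}$ with $D(v,\bar w)\le D(v,w)$, and set $\tau=D(v,\bar w)+1$. Then
$$D'(v,x)=\min\{D(v,x),\tau+D(w,x)\},\qquad t'_v\le\min\{t_v,\tau+t_w\}\le t'_v+C.\tag{5}$$
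The last inequality holds overwhelmingly by Lemma 5(1), because one of the two balls has at least $\kappa/2$ vertices at time $t'_v$.

### B.1 Growth vectors are nearly additive

Define
$$\beta_{ve}=n^{-1}\big|\Lambda^{t'_v+\ell}(f'_v-f_v-\Lambda^{-\tau}f_w)\big|.$$
Set $\beta_{ve}=0$ if $t'_v=\infty$, if $\tau=\infty$, or if $e\in G$.

**Lemma 9.** *For every $v$, $\sum_ep_e\mathbb E\beta_{ve}^2\prec1/n$.*

*Proof.* Fix $w$ and $\tau$. Consider the distance functions $D_1=D(v,\cdot)$, $D_2=\tau+D(w,\cdot)$ and $D_0=\min(D_1,D_2)$. For each $D_a$, define $B^a_j,\mathbf s^a_j,\xi^a_j$ and $t_a$ as before, using the edges of $G$. Then $t'_v=t_0$ and
$$\xi'_j(v)=\xi^0_j+\mathbf 1\{j=\tau-1,\ D(v,w)\ge\tau\}\chi_w .$$
So $\varepsilon=f'_v-f_v-\Lambda^{-\tau}f_w$ is given by a formula that does not involve $\bar w$. We use this formula to define $\varepsilon$ for all $w$.

There are $O_\prec(N(\tau-t_0))$ choices of $\bar w$. With $h=(\tau-t)_+$, it therefore suffices to prove, for each finite $t$, that
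$$\frac1n\sum_w\mathbb E\big[|\Lambda^{t+\ell}\varepsilon|^2;\ t_0=t\big]\prec nd^{-h}.\tag{6}$$

*Decomposition.* For $a=1,2$, write
$$\mathbf s^a_{j+1}=\Lambda\mathbf s^a_j+\xi^a_j+\mathsf r^a_j+\mathbf 1\{a=2,\ j=\tau-1\}\chi_w.$$
For $j<t_a$, the remainder $\mathsf r_j^a$ is $O_\prec(1/n)$ unless the corresponding initial ball contains a cycle. That event has probability $O_\prec(1/n)$, and on it the remainder is $O_\prec(1)$. Since $t\le t_a$, the vectors $f_v$ and $\Lambda^{-\tau}f_w$ equal, for $a=1$ and $a=2$ respectively,
$$\Lambda^{-t}\mathbf s^a_t+\sum_{t\le j<t_a+\ell}\Lambda^{-j-1}\big(\xi^a_j+\mathbf 1\{j<t_a\}\mathsf r^a_j+\mathbf 1\{a=2,j=\tau-1\}\chi_w\big).$$

Terms with $a=2$ vanish for $j<\tau-1$, and $t_1>t$ forces $h=0$. By (2) and Lemma 5, the terms with $j\ge t+\ell$ thus contribute $O_\prec(\sqrt{nd^{-h}})$ to $\Lambda^{t+\ell}\varepsilon$. The remainders with $j<t+\ell$ contribute $O_\prec(d^{\ell-h}/\sqrt n)$ in $L^2$. Both contributions satisfy (6). What is left is
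$$\Lambda^\ell(\mathbf s^0_t-\mathbf s^1_t-\mathbf s^2_t)+\sum_{t\le j<t+\ell}\Lambda^{t+\ell-j-1}\big(\xi^0_j-\xi^1_j-\xi^2_j-\mathbf 1\{j=\tau-1,D(v,w)<\tau\}\chi_w\big).$$

*Overlaps.* Put $I_j=|B^1_{j+1}\cap B^2_{j+1}|+|B^1_j||B^2_j|/n$. We have $|\mathbf s^0_t-\mathbf s^1_t-\mathbf s^2_t|^2\prec I_t$, and the last indicator is at most $I_j$. We claim that
$$\mathbb E[|\xi^0_j-\xi^1_j-\xi^2_j|^2;\ t_0=t]\prec\mathbb E[I_j;\ t_0=t].\tag{7}$$

The vector on the left is $\sum_{x,y}b_{xy}(A_{xy}-p_{xy})\chi_y$, where
$$b_{xy}=\mathbf 1\{D_0(x)=j<D_0(y)\}-\sum_{a=1,2}\mathbf 1\{D_a(x)=j<D_a(y)\}.$$
These coefficients have three properties.

- The value of $b_{xy}$ does not depend on $A_{xy}$.
- It vanishes outside the increasing event $\mathcal E_{xy}$ that both $B^1_j$ and $B^2_j$ meet $\{x,y\}$. Moreover, $\sum p_{xy}\mathbf 1_{\mathcal E_{xy}}\le CI_j$.
- At most $4j$ edges of $G$ change $b_{xy}$ when deleted, since such an edge must lie on one of four fixed geodesics.

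Condition on the exploration that determines $B^0_t$. It reveals only pairs meeting $B^0_{t-1}$, a set of fewer than $\kappa$ vertices. These pairs contribute $O_\prec(\min\{1,I_j\})$, because an edge satisfying $\mathcal E_{xy}$ forces $I_j\ge1$.

The other pairs remain independent. Write $\partial_eb=b(G+e)-b(G-e)$. Whenever $b_e$ does not depend on $A_e$,
$$\mathbb E\Big(\sum_eb_e(A_e-p_e)\Big)^2\le\sum_ep_e\,\mathbb E\Big[b_e^2+\sum_{\tilde e}A_{\tilde e}(\partial_{\tilde e}b_e)^2\Big].$$
Indeed, each cross term equals $p_e(1-p_e)p_{\tilde e}(1-p_{\tilde e})\mathbb E[\partial_{\tilde e}b_e\,\partial_eb_{\tilde e}]$, and we use $2ab\le a^2+b^2$. Apply this separately to $x<y$ and $x>y$. The bracket is at most $C(1+j)\mathbf 1_{\mathcal E_{xy}}$, which proves (7).

*Averaging.* On $\{t_0=t\}$, we have $t_v\ge t$ and $\tau+t_w\ge t+h$. Also $I_j=0$ unless $j+1\ge\tau$. Lemma 5 gives $|B^1_{j+1}|\prec d^{j-t}$ and $|B^2_j|\prec d^{j-t-h}$. By part 5 of that lemma, each vertex lies in $B^2_{j+1}$ for $O_\prec(d^{j-t-h})$ such $w$. Hence
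$$\sum_w\mathbf 1\{t_0=t\}I_j\prec d^{2(j-t)-h}.$$
Multiplying by $d^{2(t+\ell-j)}/n$ proves (6). ∎

**Lemma 10.** *For $u\notin U_e$ and every $v$,*
$$M'^{(k)}_{uv}=M^{(k)}_{uv}M^{(k-\tau)}_{uw},$$
$$K'^{(k)}_{uv}=K^{(k)}_{uv}K^{(k-\tau)}_{uw}+O_\prec\Big(\sqrt{N(k-t_u-t'_v)/n}\,(\alpha_{ue}+\beta_{ve})\Big).$$
*Factors with $\tau=\infty$ are read as 1.*

*Proof.* The first identity is (5). Put $\iota=k-t_u-t'_v$. If $\iota=-\infty$, all kernel entries in the statement equal 1. If $\iota>\ell+C$, both sides are negligible by (3) and (5). Otherwise use
$$\mu'^{(k)}_{uv}-\mu^{(k)}_{uv}-\mu^{(k-\tau)}_{uw}=\frac{(f'_u-f_u)^T\Lambda_0\Lambda^kf'_v+f_u^T\Lambda_0\Lambda^k(f'_v-f_v-\Lambda^{-\tau}f_w)}n.$$
By Lemma 6 this is $O_\prec(\|\Lambda^{\iota-\ell}\|(\alpha_{ue}+\beta_{ve}))$, and (2) applies. ∎

### B.2 The normalized error matrices

For $0\le k\le\bar k$, $t\le\kappa$ and $s=\pm1$, define the $n\times n$ matrix
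$$X^{k,t,s}_{uv}=N(k-t)^{-1/2}\,\mathbf 1\{t_u=t,\ \sigma_v=s\}R^{(k)}_{uv}.$$
Let $\rho=1+\max_{k,t,s}\|X^{k,t,s}\|$. The rows of $R^{(k)}$ with $t_u=\infty$ form a block diagonal matrix of norm at most $\kappa$. Thus, for every $t$ including $\infty$, the rows with $t_u=t$ have operator norm $O_\prec(\rho\sqrt{N(k-t)})$. The same holds for columns, by symmetry.

**Lemma 11.** *Every row and column of $X=X^{k,t,s}$ has norm $O_\prec(1)$, and $\|\Delta_eX\|_F\prec1$. Moreover,*
$$\sum_{u\notin U_e,\ t_u=t}\ \sum_v\big[(\Delta_eM^{(k)}_{uv})^2+(\Delta_eK^{(k)}_{uv})^2\big]\prec N(k-t).\tag{8}$$

*Proof.* The row and column bounds follow from (3) and parts 2 and 5 of Lemma 5. Together with $|U_e|\prec1$, they reduce the lemma to (8).

For $v\notin U_e$, Lemma 6, (2) and (3) give $\Delta_eK^{(k)}_{uv}\prec\sqrt{N(k-t)/n}\,(\alpha_{ue}+\alpha_{ve})$. For $v\in U_e$, (3) gives $\Delta_eK^{(k)}_{uv}\prec N(k-t)/n$. Summing squares handles $K$.

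If $M^{(k)}_{uv}$ changes, then $u$ is at some distance $j\in(t,k)$ from one endpoint of $e$, and $v$ is within $k-j$ of the other. There are $O_\prec(N(j-t)N(k-j))$ such pairs, which suffices if $k-t\le\ell$.

If $k-t>\ell$, then $D(u,v)>k$ forces $t_v>k-t-\ell$. By Lemma 5(5), only $O_\prec(N(\ell+t-j))$ vertices $v$ qualify. Now apply (2). ∎

**Lemma 12.** *For $X=X^{k,t,s}$,*
$$\mathbb E\Big\|\sum_ep_e\,\Delta_eX(\Delta_eX)^T\Big\|+\mathbb E\Big\|\sum_ep_e(\Delta_eX)^T\Delta_eX\Big\|\prec\mathbb E\rho^2.$$

*Proof.* Zeroing at most $m$ entries in each column of a matrix multiplies its norm by at most $1+\sqrt m$. Indeed, by Cauchy–Schwarz, the removed part has norm at most $\sqrt m$ times the largest row norm. We may therefore drop a mask $\mathbf 1\{u\notin U_e\}$ from a matrix with rows $u$ and columns $(v,e)$, at a cost $O_\prec(1)$.

*Reduction.* Set $\omega_u=N(k-t_u)^{-1/2}$ and
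$$T_{u,(v,e)}=\sqrt{p_e}\,\mathbf 1\{u\notin U_e\}\Delta_eR^{(k)}_{uv}.$$
It suffices to bound the mean squared norm of $T$ under each of two weightings: by $\omega_u$, and by $\omega'_v\le\omega_v$.

To see this, note that the rows of $\Delta_eX$ in $U_e$ contribute at most $\max_u\sum_{e:u\in U_e}p_e\|\Delta_eX\|^2\prec1$ to the first sum in the lemma. The other rows give a submatrix of $T$ weighted by $\omega_u$.

For the second sum, the columns in $U_e$ are handled in the same way. Elsewhere, the entry $(v,u)$ of $\Delta_eX$, for $\sigma_u=s$, is
$$N(k-t)^{-1/2}\Big[\mathbf 1\{t'_v=t\}\Delta_eR^{(k)}_{uv}+\big(\mathbf 1\{t'_v=t\}-\mathbf 1\{t_v=t\}\big)R^{(k)}_{uv}\Big].$$
The first term gives a submatrix of $T$ weighted by $\omega'_v$. The second requires $v\in U_e$ and $t_v\ge t$, so its coefficient is at most $\omega_v$ in absolute value. It contributes $O_\prec(\rho^2)$ by Lemma 6.

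By Lemma 10, $T=T_1+T_2+T_3$, corresponding to
$$\Delta_eR^{(k)}_{uv}=K^{(k)}_{uv}R^{(k-\tau)}_{uw}-R^{(k)}_{uv}(1-M^{(k-\tau)}_{uw})+\text{error}.$$

*The term $T_3$.* Its weighted entries are $O_\prec(\sqrt{p_e/n}\,(\alpha_{ue}+\beta_{ve}))$. The Gram matrix of the $\alpha$ part has row sums $O_\prec(1)$, by Lemma 6. The $\beta$ part has expected squared Frobenius norm $O_\prec(1)$, by Lemma 9.

For the other two terms, fix $\tau$ and the values $t_1,t_2,t_3$ of $t_u,t_v,t_w$. By (3), we may assume $k-t_1-t_2\le\ell$. Each $v$ has $O_\prec(N(\tau-t_2))$ choices of $\bar w$.

*The term $T_2$.* Let $\tilde R$ be the $(t_1,t_2)$ block of $R^{(k)}$, weighted by $\omega_u$ or by $\omega_v$. Then $\|\tilde R\|\prec\rho$. Let $E_w=\mathrm{diag}(1-M^{(k-\tau)}_{\cdot w})$ on these rows. The squared norm of the weighted block of $T_2$ is
$$\prec\frac{N(\tau-t_2)}n\Big\|\sum_wE_w\tilde R\tilde R^TE_w\Big\|\prec\rho^2\,\frac{N(\tau-t_2)N(k-\tau-t_1)}n\prec\rho^2,$$
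where the last step uses (2).

*The term $T_1$.* We claim that the unweighted block has squared norm $O_\prec(\rho^2m)$, where
$$m=N(\tau-t_2)\min\{d^{k-\tau-t_1},\,N(k-\tau-t_3)\}.$$
If $k-\tau>t_1$, drop the mask. For fixed $(v,\bar w)$, we obtain a submatrix of $\mathrm{diag}(K^{(k)}_{\cdot v})R^{(k-\tau)}$ with columns scaled by $O(n^{-1/2})$. Summing squared norms proves the claim. If $k-\tau\le t_1$, the mask forces $M^{(k-\tau)}_{uw}=1$. Then $R^{(k-\tau)}_{uw}\prec d^{(k-\tau-t_1-t_3)/2}/n$ by (3), and the Frobenius norm proves the claim.

It remains to check that $m\le C\min\{N(k-t_1),N(k-t'_v)\}$. If $\tau\le t_2$, this follows from $t'_v\le\tau+t_3$. If $\tau>t_2$, it follows from $m\le d^{k-t_1-t_2}\le dn$ and $t'_v\le t_2$. ∎

## C Proof of Theorem 1

Fix $k>t$ and $s$, and let $X=X^{k,t,s}$. Let $\mathcal N$ be the set of neighbors of a vertex $v$ with $\sigma_v=s$. On the rows $u$ with $t_u(G^{-v})=t$, define
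$$P_u=\prod_{w\in\mathcal N}M^{(k-1)}_{uw}(G^{-v}),\qquad\tilde P_u=\prod_{w\in\mathcal N}K^{(k-1)}_{uw}(G^{-v}),\qquad Y_v=\frac{P-\tilde P}{\sqrt{N(k-t)}}.$$
Let $Y$ have these columns, and zeros elsewhere. Telescoping the products and using Lemma 11 gives $|Y_v|\prec1$.

**Lemma 13.** $\mathbb E\|X-Y\|^2\prec1$.

*Proof.* Each row and column has $O_\prec(1)$ entries with $D(u,v)\le t_u+1$. Their contribution has norm $O_\prec(1)$.

For the other entries, restore the edges $vw_1,vw_2,\ldots$ in increasing order of $w_i$. This gives graphs $G_0=G^{-v},G_1,\ldots$. The initial ball of $u$ is the same in all of them and meets none of these edges. Also $P_u=M^{(k)}_{uv}(G)$.

Apply Lemma 10 at each step with $\tau=1$. Then $|K^{(k)}_{uv}(G)-\tilde P_u|$ is at most a constant times the sum over $i$ of that lemma's error and
$$|K^{(k-1)}_{uw_i}(G_{i-1})-K^{(k-1)}_{uw_i}(G^{-v})|.$$
For every function $F\ge0$, the bounded-density property gives
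$$\mathbb E\sum_iF(G_{i-1},w_i)\le C\sum_wp_{vw}\mathbb EF(G,w).$$
After summing squares over $u$, the first kind of error has expectation $O_\prec(N(k-t)/n)$, by Lemmas 6 and 9. So does the second, by (8). Divide by $N(k-t)$ and sum over $v$. ∎

Define the deterministic quantities
$$a_{k,t}=\max_s(\mathbb E\|X^{k,t,s}\|^2)^{1/2},\qquad a_*=1+\max_{k,t}a_{k,t}.$$
Then $\mathbb E\rho^2\prec a_*^2$. Let $\Theta_v^2=\|\mathbb E[(P-\tilde P)(P-\tilde P)^T\mid G^{-v}]\|$, and fix a small $\eta>0$.

**Lemma 14.**
$$(\mathbb E\|X\|^2)^{1/2}\le\Big(\sum_{v:\sigma_v=s}\frac{\mathbb E\Theta_v^2}{N(k-t)}\Big)^{1/2}+O_\prec(n^\eta\sqrt{a_*}).$$

*Proof.* Set $\gamma=n^{-\eta}a_*^{-1/2}$ and
$$\hat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad Q=\frac{e^{\gamma\hat X}}{\operatorname{tr}e^{\gamma\hat X}}.$$
Let $\Psi$ consist of the first $n$ columns of $\sqrt2\,Q^{1/2}$. The singular value decomposition of $X$ shows that $\|\Psi\|_F=1$ and
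$$\|\Psi X\|_F=(\operatorname{tr}Q\hat X^2)^{1/2}\ge\operatorname{tr}Q\hat X\ge\|X\|-\gamma^{-1}\log(2n).\tag{9}$$

We next show that $\Psi$ is stable. Put $E=\gamma\Delta_e\hat X$, so that $\|E\|\le1$ overwhelmingly by Lemma 11. Let $\phi(z)=\log\operatorname{tr}e^{\gamma\hat X+zE}$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$, for symmetric matrices, gives
$$\|Q^{1/2}-Q'^{1/2}\|_F^2\le2-2e^{\phi(1/2)-(\phi(0)+\phi(1))/2}\le\phi(0)+\phi(1)-2\phi(\tfrac12).$$
By convexity, $\phi(\frac12)\ge\phi(0)+\frac12\operatorname{tr}QE$. By Golden–Thompson and $e^E\preceq I+E+E^2$, we have $\phi(1)\le\phi(0)+\operatorname{tr}QE+\operatorname{tr}QE^2$. The last display is therefore at most $\operatorname{tr}QE^2$. Lemma 12 now yields
$$\sum_ep_e\mathbb E\|\Delta_e\Psi\|_F^2\prec\gamma^2a_*^2.$$

A vertex is isolated with probability at least $c$. So $\mathbb E\|\Psi(G)-\Psi(G^{-v})\|_F^2$ is at most a constant times the expected variance of $\Psi$ given $G^{-v}$. By Efron–Stein,
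$$\sum_v\mathbb E\|\Psi(G)-\Psi(G^{-v})\|_F^2\prec\gamma^2a_*^2.$$

In (9), replace $X$ by $Y$ using Lemma 13. Then replace $\Psi(G)$ by $\Psi(G^{-v})$ in column $v$. Since $|Y_v|\prec1$, the total cost in $L^2$ is $O_\prec(1+\gamma a_*)$. Finally, $\|\Psi(G^{-v})\|_F=1$ implies $\mathbb E|\Psi(G^{-v})Y_v|^2\le\mathbb E\Theta_v^2/N(k-t)$. ∎

In the next lemma, $M,K,R$ denote the matrices at radius $k-1$ in $G^{-v}$, restricted to the rows with $t_u=t$. Put $\Upsilon_v^2=\|\sum_wp_{vw}R_{\cdot w}R_{\cdot w}^T\|$.

**Lemma 15.** *The following hold overwhelmingly.*

*(a) If $k-t\le(1-\eta)\ell$, then $\Theta_v\le(1+n^{-\eta/2})(\Upsilon_v+m_v)$, where $\mathbb Em_v^2\prec N(k-t)/n$.*

*(b) In all cases $\Theta_v\le C\Upsilon_v$.*

*(c) If $k-t>(1+\eta)\ell$, then $\Theta_v^2\le(q+o(1))\Upsilon_v^2$.*

*Proof.* Condition on $G^{-v}$. Fix a unit vector $x$ and let $y=x\cdot(P-\tilde P)$. Products of vectors below are entrywise.

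(a) Let $m_v=|\mathbb E(P-\tilde P)|$. Independence of the edges at $v$ gives
$$\mathbb E(P_u-\tilde P_u)\prec\Big|\sum_wp_{vw}R_{uw}\Big|+\frac{N(k-t)}{n^2}.$$
Since $p_{vw}=\chi_v^T\Lambda\chi_w/n$, Lemma 8 gives the bound on $m_v$.

Adding a new neighbor $w$ changes $y$ by
$$(xP)\cdot R_{\cdot w}+\big(x(K_{\cdot w}-1)\big)\cdot(P-\tilde P).$$
We have $|xP|\le1$ and $K_{uw}-1\prec n^{-\eta}$. Efron–Stein therefore gives $(\mathbb Ey^2)^{1/2}\le m_v+\Upsilon_v+O_\prec(n^{-\eta})\Theta_v$. Maximize over $x$.

(b) Write
$$y=\int_0^1\sum_{w\in\mathcal N}\Big(x\prod_{\tilde w\in\mathcal N\setminus\{w\}}(K+zR)_{\cdot\tilde w}\Big)\cdot R_{\cdot w}\,dz.$$
Apply Cauchy–Schwarz to the sum. Then use, for $F\ge0$,
$$\mathbb E\sum_{w\in\mathcal N}F(w,\mathcal N\setminus\{w\})\le\sum_w\frac{p_{vw}}{1-p_{vw}}\mathbb EF(w,\mathcal N).$$
By (3), this gives
$$\mathbb Ey^2\le(1+o(1))\,\mathbb E\big[(1+|\mathcal N|)(1+n^{-1/2})^{2|\mathcal N|}\big]\Upsilon_v^2\le C\Upsilon_v^2.$$

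(c) Neighbors with $t_w=\infty$ contribute factors equal to 1. A neighbor with $t_w\le\eta\ell/2$ makes both products negligible. By (4), there is no such neighbor with probability $q+o(1)$. The remaining neighbors are independent of this event, and their expected number is $o(1)$. Apply the calculation in (b) to them alone. ∎

*Proof of Theorem 1.* For $k\le t$, Lemma 5 and (3) bound the absolute row and column sums of $X$ by $O_\prec(1)$. So $a_{k,t}\prec1$.

For $k>t$, split the columns of $R$ by label, and restore the edges at $v$ using Lemma 11. Since $\sum_{s'}(d+\lambda ss')/2=d$,
$$\sum_{v:\sigma_v=s}\mathbb E\Upsilon_v^2\le dN(k-1-t)\,\big(a_{k-1,t}+O_\prec(1)\big)^2.$$
Lemmas 14 and 15 give
$$a_{k,t}\le C_{k-t}\,a_{k-1,t}+O_\prec(n^\eta\sqrt{a_*}),\qquad C_j=\begin{cases}1+n^{-\eta/2},&j\le(1-\eta)\ell,\\C,&(1-\eta)\ell<j\le(1+\eta)\ell,\\1,&j>(1+\eta)\ell.\end{cases}$$
The last case uses $dq<1$.

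The product of all the $C_j$ is at most $n^{C\eta}$. Iterating gives $a_*\prec n^{C\eta}\sqrt{a_*}$. Since $\eta$ is arbitrary, $a_*\prec1$. Summing over $t$ and $s$ proves the theorem for $k\le\bar k$. For larger $k$, only the small components contribute, by (3). ∎

## D Derivation of the spectrum

For $u\in\mathcal C$, put
$$x_u=\log_dW_u,\qquad y_u=Z_u/W_u^\theta=g_{u,2}/g_{u,1}^\theta.$$
Both are overwhelmingly bounded by a power of $\log n$, as are their tree analogues $x,y$ on survival. Let $F$ have supremum and Lipschitz constant $n^{o(1)}$. Lemmas 6 and 7, together with (1), give
$$\frac1n\sum_{u\in\mathcal C}F(\sigma_u,x_u,y_u)=\mathbb E[F(\sigma_o,x,y);\ W>0]+O_\prec(n^{1/2-\theta}).\tag{10}$$
If $F$ does not depend on $y$, the error is $O_\prec(n^{-1/2})$. The two rates come from $\lambda^\ell\asymp n^\theta$ and $d^\ell\asymp n$. When applying (10), we truncate functions outside the polylogarithmic range. A net makes the bound uniform over the finite-dimensional Lipschitz families used below.

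### D.1 Decomposition of $D^{\circ2}$

Let $z_{uv}=c_1W_uW_v/n$ and $h_\nu(z)=\sum_{k\ge0}(2k+1)d^{\nu k}e^{-zd^k}$. Define matrices on $\mathcal C$ by
$$L_0(u,v)=h_0(z_{uv}),\qquad L_1(u,v)=\frac{c_2}nZ_uZ_v\,h_\theta(z_{uv}).$$

**Lemma 16.** *For some $\delta_0>0$, w.h.p. $\|D^{\circ2}-L_0+L_1\|\le n^{\theta-\delta_0}$.*

*Proof.* We have $D^{\circ2}=\sum_{k\ge0}(2k+1)M^{(k)}$. By Theorem 1 and Markov's inequality, replacing $M^{(k)}$ by $K^{(k)}$ costs $n^{1/2+o(1)}$.

Now $\mu^{(k)}_{uv}=z_{uv}d^k+c_2\lambda^kZ_uZ_v/n$. When $k-t_u-t_v\le\ell$, the second term is $O_\prec(n^{\theta-1})$. Larger $k$ contribute negligibly. Expanding the exponential to first order in this term costs $O_\prec(n^{2\theta-1})$ in operator norm. Both $1/2$ and $2\theta-1$ are smaller than $\theta$. ∎

We expand $h_\nu$ by the standard method for harmonic sums [11]. Put $\nu_m=\nu+2\pi im/\log d$. For $\operatorname{Re}\nu>0$, Poisson summation gives
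$$\sum_{k\ge0}d^{\nu k}e^{-zd^k}=\frac1{\log d}\sum_{m\in\mathbb Z}\Gamma(\nu_m)z^{-\nu_m}-\frac1{d^\nu-1}+\sum_{k<0}d^{\nu k}(1-e^{-zd^k}).$$
The poles at $\nu=0$ cancel, so the identity continues to that point. Apply $1+(2/\log d)\partial_\nu$ at $\nu=0$ and at $\nu=\theta$. Recall that $|\Gamma(\nu+iy)|\sim\sqrt{2\pi}|y|^{\nu-1/2}e^{-\pi|y|/2}$ and $\Gamma'/\Gamma(\nu+iy)=O(\log|y|)$ as $|y|\to\infty$.

At $\nu=0$, we obtain
$$L_0(u,v)=\mathcal Q(x_u+x_v)+\sum_{m\ne0}\gamma_m(x_u+x_v+b_m)e^{-2\pi im(x_u+x_v)}+O_\prec(1/n).\tag{11}$$
Here $\mathcal Q$ is a quadratic polynomial, the terms $\pm m$ are conjugate, and
$$|\gamma_m|\asymp|m|^{-1/2}e^{-\pi^2|m|/\log d},\qquad b_m=O(\log n+\log|m|).$$
At $\nu=\theta$, we find that $L_1$ is, up to norm $O_\prec(1)$, a sum over $m\in\mathbb Z$ of matrices of rank at most two, with norms
$$O_\prec\big(n^\theta(1+|m|)e^{-\pi^2|m|/\log d}\big).\tag{12}$$

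For a real vector $v$, put
$$\mathsf A_m=\sum_uv_ue^{-2\pi imx_u},\qquad\mathsf B_m=\sum_uv_u(x_u+b_m/2)e^{-2\pi imx_u}.$$
The modes $\pm m$ of $L_0$ have quadratic form $4\operatorname{Re}(\gamma_m\mathsf A_m\mathsf B_m)$. This form has at most two positive and two negative directions. Note also that
$$ne^{-\pi^2m/\log d}=n^\theta\quad\text{at }m=r_*/2.$$

### D.2 Proof of Theorem 2

*Upper bound.* Keep the polynomial part of $L_0$, its modes with $|m|\le(1+\epsilon/2)r_*/2$, and the modes of $L_1$ with $|m|\le\epsilon r_*/20$. Their contribution to $H$ has at most $(1+\epsilon/2+\epsilon/5)r_*+5$ positive eigenvalues. By (11), (12) and Lemma 16, the rest has norm at most $n^{\theta-\delta}$ for some $\delta>0$. Apply Weyl's inequality.

*Lower bound.* Let $m_1=\lceil C\log n\rceil$, with $C$ large enough that $m_1>r_*$ and the higher modes of $L_0$ have total norm $O_\prec(1)$. Consider the functions $1,\cos2\pi mx,\sin2\pi mx$ for $1\le m\le m_1$, together with their products with $x$. For 1-periodic functions $F_1,F_2$,
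$$\int_0^2(F_1+xF_2)^2\,dx\ge c\int_0^1(F_1^2+F_2^2)\,dx.$$
The density of $\log_dW$ is bounded below on $[0,2]$. By (10), the evaluations of these functions on $\mathcal C$ therefore have Gram matrix at least $cnI$. Hence we may prescribe the inner products of $v$ with all of them. The minimum-norm solution has $|v|^2$ at most $C/n$ times the sum of their squares.

Let $m_0=\lfloor(1-\epsilon/2)r_*/2\rfloor$, and prescribe:

- $\sum_uv_u=\sum_uv_ux_u=0$;
- $\mathsf A_m=\mathsf B_m=0$ for $m_0<m\le m_1$;
- $\gamma_m\mathsf B_m=-|\gamma_m|\overline{\mathsf A_m}$ for $1\le m\le m_0$, with $\mathsf A_m\in\mathbb C$ free.

The minimum-norm solutions form a real space of dimension $2m_0$. On it, $Jv=v$, the polynomial part of the quadratic form vanishes, and $n|v|^2\prec\sum_m|\mathsf A_m|^2$. Consequently,
$$v^THv\ge2\sum_{m=1}^{m_0}|\gamma_m||\mathsf A_m|^2-n^{\theta+o(1)}|v|^2\ge n^{\theta+\delta}|v|^2$$
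for some $\delta>0$. The Courant–Fischer theorem completes the proof. ∎

## E Derivation of the recovery results

**Lemma 17.** *W.h.p., $\|H\sigma\|\le Cn^{\theta+1/2}\log n$ and $\sigma^TH\sigma\ge cn^{\theta+1}\log n$.*

*Proof.* We first establish two facts about the tree:
$$\mathbb E[\sigma_oZ\mid W]=W,\qquad\mathbb E[y^2(1+|x|)^2;\ W>0]<\infty.\tag{13}$$
Given the unlabeled tree, a label at depth $j$ has correlation $(\lambda/d)^j$ with the root label. Passing to the $L^2$ limit gives the first fact.

For the second, let $F_i(s)=\mathbb E[(\sigma_oZ)^ie^{-sW}]$ for $i=0,1,2$. Decomposing at the root gives
$$F_1(ds)=F_0(ds)F_1(s),\qquad F_2(ds)=F_0(ds)\big(d\lambda^{-2}F_2(s)+F_1(s)^2\big).$$
Since $F_0(s)\to q$ and $\lambda q<dq<1$, the sequence $\lambda^{2j}F_2(d^j)$ decays geometrically. On $\{d^{-j-1}<W\le d^{-j}\}$, we have $y^2\le C\lambda^{2j}Z^2e^{-d^jW}$. Sum over $j\ge0$, and use $\mathbb EZ^2<\infty$ on $\{W>1\}$. This proves (13).

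By (10) and the independence of $W$ and $\sigma_o$, both $\sum_{u\in\mathcal C}\sigma_u$ and every entry of $L_0\sigma$ are $O_\prec(\sqrt n)$. Since $\|L_0\|\prec n$, we get $|J\sigma-\sigma|\prec1$ and $|L_0J\sigma|\prec n$. The latter is $o(n^{\theta+1/2})$.

For all $z>0$, we have $0\le h_\theta(z)\le Cz^{-\theta}(1+|\log z|)$. Thus (10) and (13) give
$$\|L_1\|_F\le Cn^{\theta-1}\log n\sum_uy_u^2(1+|x_u|)^2\le Cn^\theta\log n.$$

Finally, apply (10) successively in the two arguments of $L_1$, and then use (13). With $W'$ an independent copy of $W$,
$$\sigma^TL_1\sigma=c_2n\,\mathbb E[WW'h_\theta(c_1WW'/n);\ WW'>0]+o(n^{\theta+1}).$$
This is at least $cn^{\theta+1}\log n$, because $h_\theta(z)\ge cz^{-\theta}\log(1/z)$ for small $z$. Both claims now follow from Lemma 16. ∎

*Proof of Theorem 3.* Take $\delta$ from Theorem 2. In case (a),
$$n^{\theta+\delta}\|\Pi_r\sigma\|\le\|H\sigma\|\le Cn^{\theta+1/2}\log n,$$
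which proves the claim. In case (b), every eigenvalue outside the range of $\Pi_r$ is at most $n^{\theta-\delta}$. Therefore
$$cn^{\theta+1}\log n\le\sigma^TH\sigma\le\|\Pi_r\sigma\|\,\|H\sigma\|+n^{\theta+1-\delta},$$
and $\|\Pi_r\sigma\|\ge c\sqrt n$. ∎

*Proof of Theorem 4.* Put $\eta_n=n^{-2/3}$. The law of the retained graph has Kullback–Leibler divergence $O(n\eta_n^2)=o(1)$ from that of $G$. So Theorem 3 applies to it, and $|U^T\sigma|^2\ge cn$ w.h.p.

Given the retained graph, its non-edges appear in $\tilde A$ independently, with probabilities $\eta_np_{uv}(1+O(1/n))$. Since $U^T\mathbf 1=0$,
$$\mathbb E[U^T\tilde AU]=\frac{\eta_n\lambda}n(U^T\sigma)(U^T\sigma)^T+O(\eta_n\log^2n/n)$$
in operator norm. Each entry has variance $O(\eta_n/n)$. The fluctuation thus has Frobenius norm $O_{\mathbb P}(r\sqrt{\eta_n/n})=o_{\mathbb P}(\eta_n)$.

It follows that $z$ is asymptotically parallel to $U^T\sigma$, so $|\langle\sqrt n\,x,\sigma\rangle|\ge cn$. Clipping the entries of $\sqrt n\,x$ to $[-C,C]$ changes this inner product by at most $n/C$. Choose $C>2/c$. Then $\langle\hat\sigma,\sigma\rangle$ has conditional mean at least $cn/(2C)$ in absolute value, and variance at most $n$. Chebyshev's inequality gives weak recovery. ∎
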